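# Accelerated Prune-and-Regrow Training under Restricted Convexity, and the Cost of Never Regrowing

Claude

*Autonomous unpublished manuscript*

## Abstract

Prune-and-regrow methods such as CHEX aim to obtain a good sub-model without training a large model first. Their theory does not say how fast this can be done, or how much regrowing saves. We study both questions for losses that are strongly convex and smooth on narrow sub-models, with condition number $\kappa$. The goal is to match, up to relative error $\varepsilon$, the best sub-model that uses $s$ of the $d$ channels.

We give a deterministic method that keeps $O(\kappa s)$ channels and needs $O(\sqrt\kappa\log(1/\varepsilon))$ exact gradients. Earlier guarantees at this width need order $\kappa\log(1/\varepsilon)$. For unbiased gradients of bounded variance, a sampled variant keeps the accelerated rate in expectation, and its noise term has no factor of $\kappa$. A second deterministic method examines the full set of channels only $s+1$ times.

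We also prove unconditional lower bounds for gradient queries. A width below a constant times $\kappa s$ requires $(d/(128\kappa s))^{\Omega(s)}$ queries. Now charge each query for its active channels. For $s\ge2$, $\kappa\ge100$, $\varepsilon\le\kappa^{-2}$, and sufficiently many channels of sufficiently high dimension, the optimal training cost is $\Theta(d\min\{s,\sqrt\kappa\log(1/\varepsilon)\})$ with regrowing and $\Theta(d\sqrt\kappa\log(1/\varepsilon))$ without it.

## 1. Introduction

Channel pruning makes a network cheaper to run, but the usual route to a pruned network passes through the training of a large one. Hou et al. [1] proposed CHEX to avoid this expense. CHEX alternates pruning and regrowing in a single run, so that a channel removed too early can return. In their experiments it outperforms methods that only prune.

Their convergence theorem does not explain this success. It bounds a gradient norm up to a term that does not vanish, and it applies equally to a mask that never changes. Two questions remain open. How efficiently can a model that is always narrow compete with the best small sub-model? And could a sufficiently good pruning-only method do as well?

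The standard setting for the first question is a loss that is strongly convex and smooth on sparse models, with condition number $\kappa$. Iterative hard thresholding matches the best $s$-sparse model with $O(\kappa^2s)$ nonzeros and $O(\kappa\log(1/\varepsilon))$ gradients [3]. Later work reduced the width to $O(\kappa s)$ [4, 5, 6], but the number of gradients remained at least linear in $\kappa$. Dense convex optimization needs only $O(\sqrt\kappa\log(1/\varepsilon))$ gradients [17]. The known guarantees therefore suggest that narrow training carries a quadratic slowdown.

We show that it does not, and we determine what regrowing is worth. Write $N=\sqrt\kappa\ln(1/\varepsilon)$. Under the restricted convexity and smoothness of Assumption 1, our contributions are as follows.

- **Acceleration at width $O(\kappa s)$.** A deterministic cycle of regrowing and pruning matches the best $s$-channel sub-model after $O(N)$ exact gradients (Theorem 1). That sub-model need not be a stationary point of the dense loss. To our knowledge, this is the first accelerated guarantee of this kind.
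- **Noisy gradients.** With $n$ unbiased gradients of variance $\sigma^2$, a sampled variant of width $O(\kappa s)$ has expected excess loss $O(\Delta e^{-cn/\sqrt\kappa}+\sigma^2s\ln d/(\mu n))$ (Theorem 2). Here $\Delta$ is the initial gap and $\mu$ is the convexity constant.
- **Exploration independent of conditioning.** With exact gradients, $s+1$ looks at the full channel set suffice. The remaining oracle cost does not depend on $d$ (Theorem 3).
- **Lower bounds.** Width $\Omega(\kappa s)$ is necessary unless the number of queries is $(d/(128\kappa s))^{\Omega(s)}$ (Theorem 4). For high-dimensional channels, $\kappa\ge100$ and $\varepsilon\le\kappa^{-2}$, every method needs $\Omega(N)$ queries and cost $\Omega(d\min\{s,N\})$. In the same range, every pruning-only method pays $\Omega(dN)$, already for $s=2$ (Theorem 5).

## 2. Methodology

A model is $W=(w_1,\dots,w_d)$, where $w_j\in\mathbb R^K$ holds the weights of channel $j$ and $d\ge3$. The channels may belong to different layers, and they share one budget. The case $K=1$ is ordinary sparse optimization.

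The *width* of $W$ is the number of its nonzero channels. We write $\|W\|$ for the Euclidean norm, and $\|W\|_p$ for the $\ell_p$ norm of $(\|w_1\|,\dots,\|w_d\|)$. The model $W_S$ is $W$ with all channels outside $S$ set to zero.

**Assumption 1 (Restricted convexity and smoothness).** The loss $F$ is differentiable. There are known constants $0<\mu\le L$, with $\kappa=L/\mu$, such that

$$
\frac\mu2\|X-Y\|^2\le F(X)-F(Y)-\langle\nabla F(Y),X-Y\rangle\le\frac L2\|X-Y\|^2 \tag{1}
$$

whenever $|\operatorname{supp}X\cup\operatorname{supp}Y|\le M:=C_0\kappa s$.

Here $C_0$ is an absolute constant, and $10^5$ suffices throughout. We assume no convexity on wider models. The assumption covers the feature-map reconstruction loss of [25] under restricted eigenvalue bounds. It also covers any smooth convex loss of a linearized network with weight decay.

Let $W^*$ minimize $F$ among models of width at most $s$, where $1\le s\le d$. Put $F^*=F(W^*)$ and $\Delta=F(0)-F^*$. For $0<\varepsilon\le1/2$, we call $W$ an *$\varepsilon$-solution* if $F(W)\le F^*+\varepsilon\Delta$.

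**Definition 2.1 (Masked query).** A query consists of a nonempty mask $S\subseteq[d]$ and a model $W$ supported on $S$. It returns $F(W)$ and $(\nabla F(W))_S$, and it *costs* $|S|$. A method is *pruning-only* if its successive masks satisfy $S_1\supseteq S_2\supseteq\cdots$.

This is the masked gradient used in the analysis of CHEX, charged by the number of active channels. Pruning-only methods include early one-shot pruning, gradual pruning, and pruning after full training.

At a model of width at most $M/2$, the full gradient can be obtained with masks of size at most $M$ and total cost $O(d)$. We activate the other channels in groups of $\lfloor M/2\rfloor$ at zero weight, read their gradients, and prune them again. We call this a *sweep*.

Our main method runs in cycles. Each cycle starts from an anchor of width at most $s$, regrows at most $k$ channels in each of $T$ steps, and prunes back to $s$ channels. We take $T\asymp\sqrt\kappa$ and $k\asymp\sqrt\kappa\,s$, so the width stays $O(\kappa s)$.

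> **Algorithm 1: Accelerated prune-and-regrow.**
>
> Set $A_0=0$. For each cycle $i=1,\dots,I$:
>
> 1. Set $X_0=Z_0=A_{i-1}$.
> 2. For $t=1,\dots,T$, with $\tau_t=2/(t+1)$:
>    - Set $Y_t=(1-\tau_t)X_{t-1}+\tau_tZ_{t-1}$.
>    - Obtain $Z_t$ from the gradient at $Y_t$ by a rule of Section 2.2.
>    - Set $X_t=(1-\tau_t)X_{t-1}+\tau_tZ_t$.
> 3. Record the candidate $X^{(i)}=X_T$.
> 4. Obtain $A_i$ by the pruning stage of Section 2.1.

### 2.1. Pruning stage

At the end of a cycle we form $\bar Y=\sum_t tY_t/\sum_t t$. The new anchor consists of the $s$ channels of $\bar Y$ with the largest norms.

Pruning may increase the loss considerably. This does no harm, because the guarantee for the next cycle depends only on the *distance* from its anchor to $W^*$. Pruning at most doubles that distance.

### 2.2. Regrowing stage

**Thresholded regrowing.** Given $V$, let $\theta$ be its $(k+1)$-th largest channel norm, with $\theta=0$ if $d\le k$. The operator $\mathcal H_k(V)$ keeps the $k$ largest channels and shortens each of them by $\theta/2$. For exact gradients we use

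$$
Z_t=\mathcal H_k\Big(Z_{t-1}-\frac t{\beta_t}\nabla F(Y_t)\Big), \tag{2}
$$

with

$$
T=\lceil8\sqrt\kappa\rceil,\qquad k=(4T+1)s,\qquad \beta_t=4L\Big(1-\frac1{2T}\Big)^{t-1}.
$$

Operators between hard and soft thresholding were studied by Liu and Barber [4]. Ours distorts the usual projection inequality by a relative amount $O(s/k)$. We apply it only to the auxiliary sequence $Z_t$, and the distortion over a whole cycle is then a constant.

**Sampled regrowing.** For noisy gradients we store a score for every channel, including the pruned ones. Let $p=1+1/\ln d$ and

$$
\psi(D)=\frac12\|D\|^2+\frac1{2s}\|D\|_p^2,
$$

and let $\psi^*$ be its convex conjugate. Each cycle starts from $\Theta_0=0$. Given a mini-batch gradient $\widehat G_t$ at $Y_t$, we set

$$
\Theta_t=\Theta_{t-1}-\frac t{\beta_t}\widehat G_t,\qquad D_t=\nabla\psi^*(\Theta_t),\qquad Z_t=A_{i-1}+\mathcal Q_k(D_t), \tag{3}
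$$

with

$$
T=\lceil28\sqrt\kappa\rceil,\qquad k=30Ts,\qquad \beta_t=6L\Big(2-\frac{t-1}T\Big).
$$

The sampler $\mathcal Q_k(D)$ keeps channel $j$ with probability $\pi_j=\min\{1,k\|d_j\|/\|D\|_1\}$ and divides it by $\pi_j$. To keep at most $k$ channels, we use systematic sampling. We lay half-open intervals of lengths $\pi_j$ end to end and select those that meet $u+\mathbb Z$, for a uniform $u\in[0,1)$. We set $\mathcal Q_k(0)=0$.

### 2.3. Exploration with few sweeps

Algorithm 1 sweeps at every step. When $d$ is very large, it is cheaper to train within a small pool of channels and sweep only to enlarge the pool. Put

$$
m=\lceil64\kappa s\rceil,\qquad \nu=\frac1{20\kappa^{3/2}},\qquad \lambda_t=(1-\nu)^t\|\nabla F(0)\|_\infty,\qquad \lambda_{\min}=\lambda_0\sqrt{\frac{\varepsilon}{40\kappa s}}.
$$

Let $\mathcal S_a$ be the operator that shortens every channel by $a$, stopping at zero.

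> **Algorithm 2: Pool exploration.**
>
> Set $P=\emptyset$. Repeat $s+1$ times:
>
> 1. Starting from $X_0=0$, iterate $X_{t+1}=\mathcal S_{\lambda_t/L}\big((X_t-\nabla F(X_t)/L)_P\big)$. Stop at the first $t\ge1$ for which $X_{t+1}$ has width at least $m$ or $\lambda_t\le\lambda_{\min}$. Set $Y=X_t$.
> 2. Sweep to obtain $G=\nabla F(Y)$. Let $J$ index its $m$ largest channels, or all channels if $d<m$.
> 3. Record the candidate $Y-G_J/L$, and replace $P$ by $P\cup J$.
>
> Return the candidate of smallest loss.

In the first round the pool is empty and $Y=0$, so its sweep supplies $\lambda_0$.

## 3. Theoretical Justification

We now state the guarantees. All proofs are in the Appendix.

**Theorem 1 (Accelerated convergence).** *Under Assumption 1, run Algorithm 1 with exact gradients, rule (2), and $I=\lceil\log_2(1/\varepsilon)\rceil$. Every model that it evaluates has width at most $334\kappa s$. The candidate of smallest loss is an $\varepsilon$-solution. The method uses $O(N)$ sweeps, so its cost is $O(dN)$.*

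The proof rests on a dichotomy. In each cycle, either the candidate is already better than $W^*$, or the squared distance from the anchor to $W^*$ halves. The method does not need to know which case occurs.

**Assumption 2 (Gradient noise).** A call at $Y$ returns $\nabla F(Y)+\xi$. Conditionally on the past, the calls in a mini-batch are independent, with $\mathbb E\xi=0$ and $\mathbb E\|\xi\|_\infty^2\le\sigma^2$.

The Euclidean variance bound of [1] implies this variance bound.

**Theorem 2 (Convergence with noise).** *Under Assumptions 1 and 2, let $n\ge58\sqrt\kappa$. Run Algorithm 1 with rule (3) and $I=\lfloor n/(2T)\rfloor$, using batch size $\lceil\frac n{6T}(2/3)^{I-i}\rceil$ in cycle $i$. Let $\widehat W=X^{(i)}$ with probability proportional to $2^i$. The method uses at most $n$ stochastic gradients, all evaluated models have width $O(\kappa s)$, and*

$$
\mathbb E F(\widehat W)-F^*\le\Delta\exp\Big(-\frac n{84\sqrt\kappa}\Big)+C\,\frac{\sigma^2s\ln d}{\mu n} \tag{4}
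$$

*for an absolute constant $C$.*

**Remark.** The right side of (4) tends to zero although the width stays bounded. Its second term is proportional to $s$, even though order $\kappa s$ channels are trained. It has the form of the classical rate for estimating an $s$-sparse mean.

**Theorem 3 (Few sweeps).** *Under Assumption 1, with exact gradients, Algorithm 2 returns an $\varepsilon$-solution of width $O(\kappa s)$. It uses masks of size $O(\kappa s)$ and makes $s+1$ sweeps. Its total cost is*

$$
O\big(ds+\kappa^{5/2}s^3\ln(\kappa s/\varepsilon)\big).
$$

## 4. Ablation Analysis

We next ask what is lost if width, steps or regrowing are taken away. The results apply to all randomized methods that use masked queries, with unlimited computation and memory. The hard losses satisfy (1) for all $X$ and $Y$.

**Reducing the width.** A substantially narrower output requires a search of nearly exhaustive type, even if dense queries are allowed.

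**Theorem 4 (Width).** *Let $K=1$ and $\kappa>1$. Consider a method that makes at most $q$ queries and outputs a model of width less than $(\kappa-1)s/16$. There is a loss with condition number at most $\kappa$ on which it finds a $\frac12$-solution with probability at most*

$$
(q+1)\Big(\frac{128\kappa s}d\Big)^{s/4}.
$$

**Reducing the training.** The next result places no limit on width.

**Theorem 5 (Steps and cost).** *Let $\kappa\ge100$, $\varepsilon\le\kappa^{-2}$ and $K\ge\varepsilon^{-8}\ln d$. Suppose that a method finds an $\varepsilon$-solution with probability at least $1/2$ on every $1$-strongly convex, $\kappa$-smooth loss. In the worst case:*

*(a) it makes $\Omega(N)$ queries;*

*(b) its cost is $\Omega(d\min\{s,N\})$;*

*(c) if it is pruning-only and $s\ge2$, its cost is $\Omega(dN)$.*

*Part (a) also holds for $K=1$ when $s\ge\lceil\varepsilon^{-8}\ln d\rceil$.*

**Removing regrowth.** Algorithm 1 becomes pruning-only if every query uses the full mask, and its cost is still $O(dN)$. Theorems 1, 3 and 5 therefore determine both costs.

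**Corollary 6 (The value of regrowing).** *Let $\kappa$, $\varepsilon$ and $K$ be as in Theorem 5, let $s\ge2$, and let $d\ge\kappa^{5/2}s^2\ln(\kappa s/\varepsilon)$. Under Assumption 1, the optimal worst-case cost of an $\varepsilon$-solution is*

$$
\Theta(d\min\{s,N\})\ \text{ with regrowing},\qquad \Theta(dN)\ \text{ for pruning-only methods}.
$$

*The first bound is attained deterministically, with masks of size $O(\kappa s)$.*

In this range, regrowing improves the order of the cost exactly when $s\ll N$, and the gain $N/s$ is unbounded. In the hard instance, an essential channel looks like all the others until another channel is almost fully trained. No importance criterion can identify it earlier.

## 5. Related Works

**Sparse training.** CHEX [1] and RigL [2] revise their masks during training. The analyses in [21, 22] build on iterative hard thresholding, and [23] studies mirror descent with periodic full gradients. Ye et al. [20] prove rates for greedy forward selection and give a counterexample for greedy backward elimination. Theorem 5(c) concerns every pruning-only method.

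**Sparse optimization.** The closest results fall into three groups.

(1) *Guarantees against the best sparse model.* These include [3, 4, 5, 6]. Lemma 2 below is a relative concavity bound in the sense of Liu and Barber [4]. Axiotis and Sviridenko [5] conjectured that efficient methods cannot improve the linear dependence of the width on $\kappa$. Lin, Mirrokni and Woodruff [7] establish such a barrier for least squares, conditionally on a small-set expansion hypothesis. Theorem 4 is an unconditional query bound for general losses, and neither result implies the other.

(2) *Methods with momentum.* The inner loop of Algorithm 1 is the accelerated scheme described by Tseng [11]. Khanna and Kyrillidis [8] analyze hard thresholding with momentum, without a $\sqrt\kappa$ rate for general $\kappa$. Lin and Xiao [9] do obtain a square-root dependence on a restricted condition number, for $\ell_1$-penalized least squares with a penalty above the noise level. That guarantee concerns the penalized objective and does not drive $F-F^*$ to zero. Garber [24] studies sparse updates when the convex problem itself has a sparse optimum. Dubois-Taine et al. [14] accelerate Frank–Wolfe by sampling many atoms per step, an idea related to rule (3).

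(3) *Stochastic sparse recovery.* Restarted mirror descent with truncation between stages appears in [12], and an accelerated version appears in [13]. We borrow that outline and the $\ell_1$-type geometry. Those methods assume a sparse optimum and allow dense iterates within a stage.

**Working sets and lower bounds.** The progress measure of Algorithm 2, one new correct channel per round, is familiar from Clarkson's algorithm [16] and generalized orthogonal matching pursuit [15]. Its inner loop is a proximal homotopy in the spirit of [10]. Theorem 5 adapts Nesterov's chain [17] and the random directions of Woodworth and Srebro [18], by hiding the links in unknown channels.

## 6. Conclusion

Under restricted convexity and smoothness, a model of width $O(\kappa s)$ can match the best $s$-channel sub-model at the accelerated rate of dense convex optimization. Improving the order of this width requires a nearly exhaustive search. In the range of Corollary 6, regrowing reduces the optimal cost by a factor $\Theta(\max\{1,N/s\})$. This gives a precise form, in this setting, to the advantage over pruning-only training that Hou et al. observed.

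## References

[1] Z. Hou, M. Qin, F. Sun, X. Ma, K. Yuan, Y. Xu, Y.-K. Chen, R. Jin, Y. Xie, S.-Y. Kung. CHEX: Channel exploration for CNN model compression. CVPR, 2022.

[2] U. Evci, T. Gale, J. Menick, P. S. Castro, E. Elsen. Rigging the lottery: Making all tickets winners. ICML, 2020.

[3] P. Jain, A. Tewari, P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. NeurIPS, 2014.

[4] H. Liu, R. F. Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. Information and Inference, 2020.

[5] K. Axiotis, M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. JMLR, 2021.

[6] K. Axiotis, M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. ICML, 2022.

[7] H. Lin, V. Mirrokni, D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

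[8] R. Khanna, A. Kyrillidis. IHT dies hard: Provable accelerated iterative hard thresholding. AISTATS, 2018.

[9] Q. Lin, L. Xiao. An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization. Computational Optimization and Applications, 2015.

[10] L. Xiao, T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. SIAM Journal on Optimization, 2013.

[11] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

[12] A. Juditsky, A. Kulunchakov, H. Tsyntseus. Sparse recovery by reduced variance stochastic approximation. Information and Inference, 2023.

[13] S. Ilandarideva, A. Juditsky, G. Lan, T. Li. Accelerated stochastic approximation with state-dependent noise. Preprint, 2023.

[14] B. Dubois-Taine, F. Bach, Q. Berthet, A. Taylor. Fast stochastic composite minimization and an accelerated Frank-Wolfe algorithm under parallelization. arXiv:2205.12751, 2022.

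[15] J. Wang, S. Kwon, B. Shim. Generalized orthogonal matching pursuit. IEEE Transactions on Signal Processing, 2012.

[16] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. JACM, 1995.

[17] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[18] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[19] K. Ball, E. A. Carlen, E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Inventiones Mathematicae, 1994.

[20] M. Ye, C. Gong, L. Nie, D. Zhou, A. Klivans, Q. Liu. Good subnetworks provably exist: Pruning via greedy forward selection. ICML, 2020.

[21] A. Peste, E. Iofinova, A. Vladu, D. Alistarh. AC/DC: Alternating compressed/decompressed training of deep neural networks. NeurIPS, 2021.

[22] R. Nittala, A. Gadhikar, T. Jacobs, R. Burkholz. AC/DC on a budget: Alternating sparse phases. arXiv:2610.27758, 2026.

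[23] Y. Lunk, S. J. Scott, L. Bungert. Sparse training of neural networks based on multilevel mirror descent. arXiv:2602.03535, 2026.

[24] D. Garber. First-order sparse convex optimization: Better rates with sparse updates. arXiv:2506.19075, 2025.

[25] Y. He, X. Zhang, J. Sun. Channel pruning for accelerating very deep neural networks. ICCV, 2017.

# Appendix

## A1. Convergence analysis

### A1.1. One cycle

The model $W^*$ is stationary on its own support, so $\langle\nabla F(W^*),W^*\rangle=0$. By (1),

$$
\frac\mu2\|W^*\|^2\le\Delta. \tag{5}
$$

Consider a cycle with anchor $A$ and next anchor $A'$. Under either rule, all the $X_t$, $Y_t$ and $Z_t$ are supported on one set of at most $s+Tk$ channels. This number is at most $334\kappa s$ for rule (2) and at most $25231\kappa s$ for rule (3). Hence (1) applies to any two of these points, and to any one of them paired with $W^*$.

Write $G_t=\nabla F(Y_t)$, $\alpha_t=t(t+1)/2$, and

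$$
\mathrm{Reg}=\sum_{t=1}^T\Big(t\langle G_t,Z_t-W^*\rangle+L\|Z_t-Z_{t-1}\|^2\Big).
$$

**Lemma 1.** *Under either rule,*

$$
F(X_T)-F^*+\frac\mu8\|A'-W^*\|^2\le\frac{\mathrm{Reg}}{\alpha_T}.
$$

*Proof.* We have $X_t-Y_t=\tau_t(Z_t-Z_{t-1})$, $\alpha_t\tau_t^2\le2$, and $\alpha_tX_t=\alpha_{t-1}X_{t-1}+tZ_t$. The upper bound in (1) gives

$$
\begin{aligned}
\alpha_tF(X_t)\le{}&\alpha_{t-1}\big[F(Y_t)+\langle G_t,X_{t-1}-Y_t\rangle\big]\\
&+t\big[F(Y_t)+\langle G_t,Z_t-Y_t\rangle\big]+L\|Z_t-Z_{t-1}\|^2.
\end{aligned}
$$

By the lower bound in (1), the first bracket is at most $F(X_{t-1})$. The second is at most

$$
F^*-\frac\mu2\|Y_t-W^*\|^2+\langle G_t,Z_t-W^*\rangle.
$$

Summing over $t$, and using $\alpha_0=0$ and Jensen's inequality, we get

$$
F(X_T)-F^*+\frac\mu2\|\bar Y-W^*\|^2\le\frac{\mathrm{Reg}}{\alpha_T}.
$$

Finally, $A'$ is a closest model of width at most $s$ to $\bar Y$. Therefore $\|A'-W^*\|\le2\|\bar Y-W^*\|$. ∎

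### A1.2. Proof of Theorem 1

**Lemma 2.** *If $k>s$, $Z=\mathcal H_k(V)$, and $U$ has width at most $s$, then*

$$
\langle V-Z,U-Z\rangle\le\frac s{k-s}\|U-Z\|^2.
$$

*Proof.* If $\theta=0$, then $V=Z$. Suppose $\theta>0$. Every channel of $V-Z$ has norm at most $\theta$, so the channels in $\operatorname{supp}U$ contribute at most $\theta\sqrt s\,\|U-Z\|$.

At least $k-s$ kept channels lie outside $\operatorname{supp}U$. Each contributes $-\frac\theta2\|z_j\|\le-\theta^2/4$. The other channels contribute zero. The total is at most $\theta\sqrt s\,\|U-Z\|-(k-s)\theta^2/4$, and maximizing over $\theta$ proves the claim. ∎

Let $r_t=\|Z_t-W^*\|$ and $V_t=Z_{t-1}-tG_t/\beta_t$. Since $s/(k-s)=1/(4T)$, Lemma 2 yields

$$
\begin{aligned}
t\langle G_t,Z_t-W^*\rangle&=\beta_t\langle Z_{t-1}-Z_t,Z_t-W^*\rangle+\beta_t\langle V_t-Z_t,W^*-Z_t\rangle\\
&\le\frac{\beta_t}2\big(r_{t-1}^2-r_t^2-\|Z_t-Z_{t-1}\|^2\big)+\frac{\beta_t}{4T}r_t^2\\
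&=\frac{\beta_t}2r_{t-1}^2-\frac{\beta_{t+1}}2r_t^2-\frac{\beta_t}2\|Z_t-Z_{t-1}\|^2.
\end{aligned}
$$

Bernoulli's inequality gives $\beta_t\ge2L$ for $t\le T$. The sum telescopes, and $\mathrm{Reg}\le2L\|A-W^*\|^2$.

Put $\rho_i=\frac\mu8\|A_i-W^*\|^2$. Since $\alpha_T\ge32\kappa$, Lemma 1 gives

$$
F(X^{(i)})-F^*+\rho_i\le\rho_{i-1}/2. \tag{6}
$$

Multiply by $2^i$ and sum. By (5),

$$
\sum_{i=1}^I2^i\big(F(X^{(i)})-F^*\big)\le\rho_0\le\Delta/4.
$$

The weights sum to at least $2^I\ge1/\varepsilon$, so some candidate is an $\varepsilon$-solution. The number of sweeps is $TI=O(N)$. ∎

### A1.3. Proof of Theorem 2

We use the following result [19]: for $1<p\le2$, the function $\frac12\|\cdot\|^2$ on an $L_p$ space is $(p-1)$-strongly convex for the $L_p$ norm. It applies to our mixed norm, which embeds isometrically in $L_p$ through Gaussian linear forms.

Our choice of $p$ gives $\|D\|_p\le\|D\|_1\le e\|D\|_p$. Thus $\psi$ is $1/\Lambda$-strongly convex for $\|\cdot\|_1$, where $\Lambda=e^2s\ln d$. By duality,

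$$
\|\nabla\psi^*(\Theta)-\nabla\psi^*(\Theta')\|_1\le\Lambda\|\Theta-\Theta'\|_\infty. \tag{7}
$$

Let $B(D,D')=\psi(D)-\psi(D')-\langle\nabla\psi(D'),D-D'\rangle$. The gradient of $\frac12\|\cdot\|_p^2$ at $D'$ has dual norm $\|D'\|_p$, and its inner product with $D'$ is $\|D'\|_p^2$. Hence

$$
B(D,D')\ge\frac12\|D-D'\|^2+\frac1{2s}\big(\|D\|_p-\|D'\|_p\big)^2. \tag{8}
$$

Condition on the anchor $A$, and put

$$
D^*=W^*-A,\qquad r=\|D^*\|,\qquad B_t=B(D^*,D_t),\qquad D_0=0.
$$

Since $D^*$ has width at most $2s$, we have $\|D^*\|_p^2\le2sr^2$ and $B_0\le\frac32r^2$. All the expectations below are finite by induction, because (1) makes gradients grow at most linearly on narrow models.

**Sampling error.** The sampler is unbiased, and

$$
\mathbb E\|\mathcal Q_k(D)-D\|^2\le\sum_{j:\,0<\pi_j<1}\frac{\|d_j\|^2}{\pi_j}\le\frac{\|D\|_1^2}k.
$$

By (8), $\|D_t\|_1^2\le4e^2s(r^2+B_t)\le30s(r^2+B_t)$. Write $Z_t-Z_{t-1}$ as $D_t-D_{t-1}$ plus two sampling errors. As $k=30Ts$,

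$$
L\sum_t\mathbb E\|Z_t-Z_{t-1}\|^2\le3L\sum_t\mathbb E\|D_t-D_{t-1}\|^2+\frac{6L}T\sum_t(r^2+\mathbb EB_t). \tag{9}
$$

**Gradient noise.** Let the batch at step $t$ have errors $\xi_1,\dots,\xi_b$. Then

$$
tG_t=\beta_t(\Theta_{t-1}-\Theta_t)-\frac tb\sum_a\xi_a.
$$

Let $D_t^{(a)}$ be the value of $D_t$ when $\xi_a$ is replaced by zero. It is conditionally independent of $\xi_a$. By (7),

$$
-\mathbb E\langle\xi_a,D_t-D^*\rangle=-\mathbb E\langle\xi_a,D_t-D_t^{(a)}\rangle\le\frac{\Lambda t\sigma^2}{\beta_tb}.
$$

We also have the three-point identity

$$
\langle\Theta_{t-1}-\Theta_t,D_t-D^*\rangle=B_{t-1}-B_t-B(D_t,D_{t-1}).
$$

Together with (8) and the unbiasedness of the sampler, these give

$$
t\,\mathbb E\langle G_t,Z_t-W^*\rangle\le\beta_t\,\mathbb E\Big[B_{t-1}-B_t-\frac12\|D_t-D_{t-1}\|^2\Big]+\frac{\Lambda t^2\sigma^2}{\beta_tb}. \tag{10}
$$

**Summation.** Sum (10) over $t$ and add (9). Since $\beta_t\ge6L$, the terms $\|D_t-D_{t-1}\|^2$ have nonpositive coefficients. Since $\beta_t-\beta_{t+1}=6L/T$, the terms $B_t$ telescope. Using $\sum_tt^2\le T\alpha_T$, we obtain

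$$
\mathbb E\,\mathrm{Reg}\le\beta_1B_0+6Lr^2+\frac{\Lambda\sigma^2T\alpha_T}{6Lb}\le24Lr^2+\frac{\Lambda\sigma^2T\alpha_T}{6Lb}.
$$

Now $784\kappa\le T^2\le841\kappa$. Let $b_i$ be the batch size in cycle $i$, and define $\rho_i$ as in (6). Lemma 1 gives

$$
\mathbb E\big[F(X^{(i)})-F^*+\rho_i\big]\le\frac12\mathbb E\rho_{i-1}+\frac{141\Lambda\sigma^2}{\mu Tb_i}.
$$

Multiply by $2^{i-I}$ and sum, noting that

$$
\sum_i\frac{2^{i-I}}{Tb_i}\le\frac6n\sum_i\Big(\frac34\Big)^{I-i}\le\frac{24}n.
$$

The weights $2^{i-I}$ sum to at least one. Therefore

$$
\mathbb EF(\widehat W)-F^*\le2^{-I}\frac\Delta4+\frac{3384\Lambda\sigma^2}{\mu n}.
$$

This implies (4), because $I\ge n/(58\sqrt\kappa)-1$. The number of stochastic gradients is $T\sum_ib_i\le TI+n/2\le n$. ∎

## A2. Analysis of pool exploration

We prove Theorem 3. A gradient step from zero on a single channel shows that

$$
\Delta\ge\lambda_0^2/(2L). \tag{11}
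$$

**The inner iterates move slowly.** Fix a round, and let $t\ge1$ be at most its stopping index. Then $X_0,\dots,X_t$ have width less than $m$. We claim that

$$
L\|(X_{t+1}-X_t)_R\|\le\lambda_t\sqrt s \tag{12}
$$

for every $R\subseteq P$ of size at most $4m$ that contains the supports of $X_t$ and $X_{t-1}$.

We argue by induction. We may assume $L\|X_t-X_{t-1}\|\le\lambda_{t-1}\sqrt s$. For $t=1$ this holds because $X_1=X_0=0$. For $t>1$ it follows from (12) at the previous index, applied to the union of three consecutive supports.

On the subspace of models supported on $R$, the loss is $\mu$-strongly convex and $L$-smooth. Its gradient step is therefore $(1-1/\kappa)$-Lipschitz. The map $\mathcal S_a$ is nonexpansive, and each channel of its output is $1$-Lipschitz in $a$. Hence

$$
L\|(X_{t+1}-X_t)_R\|\le\lambda_{t-1}\Big[\Big(1-\frac1\kappa\Big)\sqrt s+2\nu\sqrt m\Big]\le(1-\nu)\lambda_{t-1}\sqrt s.
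$$

The last step uses $\nu(1+2\sqrt{m/s})\le1/\kappa$. This proves (12).

**A round that finds no new channel of $W^*$.** Let $S^*=\operatorname{supp}W^*$. At most $s$ rounds can add a channel of $S^*$ to the pool. Consider a round that adds none, and let $P$ be the pool at its start.

Let $t$ be its stopping index and put $\lambda=\lambda_t$. Let $\theta$ be the largest channel norm of $G$ outside $J$, or zero if there is no such channel. Then $\|g_j\|\le\theta$ on $S^*\setminus P$. Put $\omega=\max\{\lambda,\theta\}$.

Choose $R$ to consist of $S^*\cap P$, the supports of $X_t$ and $X_{t-1}$, and $m$ channels in the support of $X_{t+1}$ (all of them if there are fewer). Set

$$
X^+=(X_{t+1})_R,\qquad E=L(X^+-Y).
$$

By (12), $\|E\|\le\lambda\sqrt s$. The definition of soft thresholding gives

$$
G_R=-H-E,\qquad \|h_j\|\le\lambda,\qquad h_j=\lambda\frac{x_j^+}{\|x_j^+\|}\ \text{ if }x_j^+\ne0, \tag{13}
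$$

where $H$ is supported on $R$.

Let $V$ equal $-H$ on $S^*\cap P$, equal $G$ on $S^*\setminus P$, and vanish elsewhere. Then $\|V\|\le\omega\sqrt s$ and

$$
\langle G,W^*-Y\rangle=\langle V-E,W^*-Y\rangle+\langle H_{R\setminus S^*},Y\rangle.
$$

Since $Y=X^+-E/L$ and $\langle h_j,x_j^+\rangle\ge0$, the last term is at least $-2\lambda^2\sqrt{ms}/L$. With $r=\|W^*-Y\|$, inequality (1) now gives

$$
F(Y)-F^*\le2\omega\sqrt s\,r-\frac\mu2r^2+\frac{2\omega^2\sqrt{ms}}L\le\frac{20s\omega^2}\mu. \tag{14}
$$

Here we used $\sqrt{ms}\le9\kappa s$.

The candidate of this round has loss at most $F(Y)-\|G_J\|^2/(2L)$. There are three cases.

- If $\theta\ge\lambda$, then $\|G_J\|\ge\omega\sqrt m$.
- If $\theta<\lambda$ and $X_{t+1}$ has width at least $m$, then (13) gives $\|G_J\|\ge\omega(\sqrt m-\sqrt s)$.
- Otherwise, $\omega=\lambda\le\lambda_{\min}$.

In the first two cases, $\|G_J\|\ge7\omega\sqrt{\kappa s}$. The decrease is then at least $24s\omega^2/\mu$, so by (14) the candidate has loss at most $F^*$. In the third case, (14) and (11) bound its excess loss by $\varepsilon\lambda_0^2/(2L)\le\varepsilon\Delta$.

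**Cost.** The pool has at most $(s+1)m=O(\kappa s^2)$ channels. A gradient on the pool costs $O(\kappa s^2)$, using masks of size at most $2m$. Each round takes $O(\kappa^{3/2}\ln(\kappa s/\varepsilon))$ such gradients and one sweep. Every candidate has width less than $2m$. Summing over the $s+1$ rounds proves the theorem. ∎

## A3. Lower bounds

In each proof we draw the loss at random. By averaging, it suffices to bound the success probability of a deterministic method.

### A3.1. Proof of Theorem 4

Let $\delta=4/(\kappa-1)$, and let $U$ be a uniformly random $s$-subset of $[d]$. For $v\in[0,1]^d$ define

$$
h_0(v)=\frac\delta2\|v\|^2,\qquad h_U(v)=\frac\delta4\|v\|^2+\max\Big\{\frac\delta4\|v\|^2,\ \langle v,\mathbf 1_U\rangle-\frac s2\Big\}.
$$

The hard loss is

$$
F_U(x)=\frac14\|x\|^2-\langle\mathbf 1,x\rangle+\max_{v\in[0,1]^d}\big(\langle v,x\rangle-h_U(v)\big).
$$

Define $F_0$ in the same way from $h_0$. Since $h_U$ is $\delta/2$-strongly convex, the last term of $F_U$ is convex and $2/\delta$-smooth, and its gradient is the maximizer. Thus $F_U$ satisfies (1) globally, with $\mu=1/2$ and $L=\kappa/2$.

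For $F_0$, the maximizer $v(x)$ is $x/\delta$ clipped to $[0,1]^d$. Call $x$ *silent* if $h_U(v(x))=h_0(v(x))$. Because $h_U\ge h_0$, at a silent point $v(x)$ is also the maximizer for $F_U$. The two losses then have the same value and gradient.

**A silent output fails.** The origin is silent, so $F_U(0)=0$. The inequality $h_U(v)\ge\langle v,\mathbf 1_U\rangle-s/2$ gives

$$
F^*\le F_U(\mathbf 1_U)\le-s/4.
$$

A $\frac12$-solution therefore has loss at most $-s/8$.

The loss $F_0$ is separable. A zero coordinate contributes zero, and any other coordinate contributes at least $-\delta/2$, as we see by taking $v_j=1$. A silent point of width less than $(\kappa-1)s/16$ thus has loss greater than $-s/8$.

**A fixed point is usually silent.** If $x$ is not silent, then $v=v(x)$ satisfies

$$
\langle v,\mathbf 1_U\rangle>\frac s2+\frac\delta4\|v\|^2.
$$

This forces $\|v\|^2<2s/\delta$. Hence the set $H=\{j:v_j\ge1/4\}$ has at most $8\kappa s$ elements. It also forces $|U\cap H|>s/4$. For a fixed $x$, a union bound shows that this has probability at most

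$$
2^s\Big(\frac{8\kappa s}d\Big)^{s/4}=\Big(\frac{128\kappa s}d\Big)^{s/4}.
$$

Run the method on $F_0$. This fixes at most $q$ queries and one output, independently of $U$. If all of them are silent, the run on $F_U$ is identical and fails. A union bound completes the proof. ∎

### A3.2. Proof of Theorem 5

**Construction.** Put

$$
c=\frac{\kappa-2}9,\qquad \ell_0=\Big\lfloor\frac18\sqrt{c/2}\,\ln\frac1\varepsilon\Big\rfloor.
$$

The hypotheses give $\ell_0\ge2$ and $\ell_0=\Theta(N)$. Fix $1\le\ell\le\ell_0$, and set

$$
\eta=\frac\varepsilon{\ell\kappa^2},\qquad K_0=\big\lceil8\eta^{-2}\ln(400d\ell^2)\big\rceil.
$$

Since $\ell\le1/\varepsilon$, $\kappa^2\le1/\varepsilon$ and $\varepsilon\le10^{-4}$, we have $\ell K_0\le\varepsilon^{-8}\ln d\le K$. We can therefore choose $\ell$ disjoint blocks of $K_0$ coordinates in $\mathbb R^K$.

Let $e_i$ be a uniformly random unit vector in block $i$. The vectors $e_i$ are independent of each other and of the channels $j_1,\dots,j_\ell$, which we choose below. We call $(j_i,e_i)$ the $i$-th *link*. Define

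$$
z_0=1,\qquad z_i(W)=\langle e_i,w_{j_i}\rangle,\qquad \varrho(W)=\sqrt{1+\|W\|^2},
$$

$$
\phi_i=z_{i-1}-z_i-\eta\varrho,\qquad F(W)=\|W\|^2+\frac c2\sum_{i=1}^\ell(\phi_i(W))_+^2.
$$

**Conditioning.** The gradient of $F$ is locally Lipschitz, and almost everywhere

$$
\nabla^2F=2\,\mathrm{Id}+c\sum_{i:\,\phi_i>0}\big(\nabla\phi_i\nabla\phi_i^\top-\eta\,\phi_i\nabla^2\varrho\big).
$$

The forms $z_1,\dots,z_\ell$ are orthonormal and $\|\nabla\varrho\|\le1$. So the rank-one terms sum to at most $(2+\eta\sqrt\ell)^2\,\mathrm{Id}\preceq9\,\mathrm{Id}$.

We also have $\phi_i\le2\varrho$, $0\preceq\nabla^2\varrho\preceq\mathrm{Id}/\varrho$, and $2c\ell\eta\le1$. It follows that $F$ is $1$-strongly convex and $\kappa$-smooth.

The loss is unchanged if a channel outside $\{j_1,\dots,j_\ell\}$ is negated. Its unique global minimizer is therefore supported on these channels. There will be at most $s$ distinct ones, so this minimizer is $W^*$.

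**Every solution uses the last link.** Define $\gamma>0$ by $\cosh\gamma=1+1/c$, so that $\gamma\le\sqrt{2/c}$. If $\eta$ is replaced by zero, the minimizer $W^0$ lies in the span of the links and has coordinates

$$
z_i(W^0)=\frac{\cosh(\gamma(\ell+\frac12-i))}{\cosh(\gamma(\ell+\frac12))}.
$$

Indeed, these numbers decrease, and they solve the stationarity equations $2z_i=c(z_{i-1}-2z_i+z_{i+1})$ with $z_{\ell+1}=z_\ell$. In particular,

$$
z_\ell(W^0)\ge e^{-\gamma\ell}\ge\varepsilon^{1/8}.
$$

Comparison with the origin gives $\|W^0\|^2\le c/2$, so $\varrho(W^0)\le\sqrt\kappa$. Restoring $\eta$ changes the gradient at $W^0$ by at most $4c\ell\eta\varrho(W^0)\le\varepsilon$. By strong convexity, $\|W^*-W^0\|\le\varepsilon$.

Since $\Delta\le c/2$, an $\varepsilon$-solution $W$ satisfies $\|W-W^*\|\le\sqrt{\varepsilon c}\le\varepsilon^{1/4}/3$. Hence $\varrho(W)\le\sqrt\kappa+1$, and

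$$
z_\ell(W)\ge\frac12\varepsilon^{1/8}>\frac\eta2\varrho(W). \tag{15}
$$

**Links are found one at a time.** Consider an idealized oracle with a counter $a$, initially zero. It answers a query $(S,W)$ using only the terms $i\le a+1$ in the sum that defines $F$. If $a<\ell$ and $j_{a+1}\in S$, it then reveals link $a+1$ and increments $a$.

If $j_{a+1}\notin S$, then $z_{a+1}(W)=0$, and the masked gradient does not involve $e_{a+1}$. Every answer is thus determined by the revealed links. The unrevealed vectors $e_i$ remain independent and uniform, even given all the $j_i$.

Call a query or the output *typical* if $|z_i(W)|\le\eta\varrho(W)/2$ for every link $i$ that is unrevealed when it is submitted. At a typical query, $\phi_i\le0$ for all $i\ge a+2$. The idealized and true answers then agree.

By concentration on the sphere, each of these inequalities fails with probability at most $2e^{-K_0\eta^2/8}$. Each budget below allows at most $d\ell$ queries. With probability at least $0.99$, all queries and the output are therefore typical. On this event, (15) shows that success requires the counter to reach $\ell$.

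It remains to show that, under each budget, the idealized counter reaches $\ell$ with probability at most $1/4$.

**(a) Steps.** Take $\ell=\ell_0$ and $j_1=\dots=j_\ell=1$. Each query reveals at most one link, so fewer than $\ell_0$ queries never suffice. For the statement with $K=1$, regard the $\ell K_0$ coordinates used in this channel as separate scalar channels, and give the method full gradients.

**(b) Cost.** Take $\ell=\min\{s,\ell_0\}$, and let the $j_i$ be independent and uniform in $[d]$. Stage $i$ consists of the queries submitted while $a=i-1$.

At the start of stage $i$, the index $j_i$ is uniform given the past. Until it is hit, the sequence of masks does not depend on it. The stage is thus completed at cost at most $d/8$ with probability at most $1/8$.

Completing all stages within the budget $d\ell/16$ requires at least $\ell/2$ such cheap stages. By Markov's inequality, this has probability at most $1/4$.

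**(c) Pruning-only methods.** Take $\ell=\ell_0$ and $j_1=\dots=j_{\ell-1}=1$, and let $j_\ell$ be uniform in $[d]$. The first $\ell-1$ idealized answers do not depend on $j_\ell$, and hence neither does the mask $S_\ell$.

The last link can be revealed only at a query $t\ge\ell$. This requires $j_\ell\in S_t\subseteq S_\ell$. Since the masks are nested, a budget of $d\ell/4$ forces $|S_\ell|\le d/4$. The probability of revealing the last link is therefore at most $1/4$. ∎

## A4. Limitation

Assumption 1 is stronger than the smoothness assumed in [1], and it does not hold for end-to-end training of a general deep network. It also requires that a channel at zero weight can receive a gradient. This is the case when $w_j$ holds outgoing weights and the channel's feature is retained.

Our results concern the algorithms of Section 2, not CHEX itself. We report no experiments, and the constants are large. The cost measure counts gradient work and omits bookkeeping, such as the stored scores in rule (3).

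Theorem 2 holds in expectation. Since the excess loss can be negative, it does not directly give a high-probability bound. Corollary 6 requires exact gradients and high-dimensional channels. We do not determine the optimal cost for scalar channels, for noisy gradients, or for $d$ below the stated threshold.
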